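# On the landmark bias of Nyström Data Shapley: a diagonal perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank kernel features make Data Shapley cheaper to compute, and Shin, Rho and Kang (2026) found eigen features more faithful than Nyström features. Their lower bound concerns one dataset, in which about $n^{1/3}$ uniform landmarks miss a small cluster. We show that the failure is generic and persists with a linear number of landmarks. For a kernel made of a smooth part and a bounded spectral bulk, Data Shapley depends on the bulk, to leading order, only through its diagonal, which acts as a vector of sample weights. Nyström approximation keeps this diagonal only at the landmarks and thereby discounts them. With noisy training labels, this forces a constant relative error on every such kernel with spectrum bounded away from zero. For a Gaussian bulk we find the exact limit of the error. It increases with the number of landmarks up to at least $n/3$, while the error of eigen truncation tends to zero. We also give a kernel on which eigen rank one is exact and every landmark set fails, even one of size $n-1$.

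## 1 Introduction

Data Shapley values a training sample by its average marginal contribution to test performance (Ghorbani & Zou, 2019; Jia et al., 2019). FreeShap evaluates these contributions by kernel ridge regression (Wang et al., 2024), and LRFShap accelerates it with low-rank features (Shin et al., 2026).

Shin et al. recommend eigen features over Nyström features. Their Corollary 3.1 gives an instance in which uniform landmarks miss a rare cluster, but two well-chosen landmarks recover that instance exactly. Their experiments suggest a more persistent problem. The Nyström Shapley error can grow with the rank while the kernel error falls, and leverage-score sampling does not help. This leads to our question:

> *Can more landmarks, or better landmarks, make Nyström approximation faithful to Data Shapley?*

Table 1 lists our answers. The mechanism behind them is the following. A small coalition sees the high-dimensional bulk of a kernel as an extra ridge on each sample. Lowering all these ridges by a common factor hardly changes the Shapley values. Nyström approximation lowers the ridge of the non-landmarks only, so they gain weight at the expense of the landmarks.

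| Result | Kernels | Landmarks | Nyström error |
|---|---|---|---|
| Shin et al., Cor. 3.1 | one example | $\Theta(n^{1/3})$, uniform | constant relative error on $\Theta(n^{1/3})$ samples |
| Prop. 3.2 | all smooth-plus-bulk kernels with $K_{NN}\succeq sI$ | $\Theta(n)$, nonuniform allowed | constant relative $\ell_1$ error |
| Prop. 3.3 | any smooth part, Gaussian bulk | fraction $\alpha$, uniform | exact limit |
| Prop. 3.4 | $\mathbf 1\mathbf 1^\top+I$ | every set of size from $1/\rho$ to $n-1$ | constant relative error on all landmarks or on all other samples |
| Prop. 3.5 | the same, with accuracy utility | fraction $\alpha$, uniform | the same exact limit |

*Table 1: Lower bounds for Nyström Data Shapley. The relative errors in Propositions 3.2 and 3.3 are stated here for noisy training labels.*

The paper makes three contributions.

- We determine the Shapley vector up to $O(1)$ in $\ell_1$ norm for a fixed ridge, with both kernel blocks approximated. This is the predictor that LRFShap implements, and the stability bound of Shin et al. does not cover it.
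- We prove an instance-wise lower bound for Nyström approximation. For a Gaussian bulk we find the limiting errors of both approximations.
- In the theoretical setting of Shin et al., we separate the two methods by the largest possible margin in rank, one against $n$.

## 2 Preliminaries

**Notation.** Let $N$ and $T$ be the training and test index sets, with $n=|N|$ and labels $|y_j|\le1$. A kernel is a positive-semidefinite matrix indexed by $N\cup T$. Subscripts select rows and columns, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or spectral norm. Constants $c,C>0$ may depend on the fixed parameters of a statement, but not on $n$ or on the labels.

**Data Shapley.** Fix a ridge $\gamma>0$. For a kernel $G$ and $S\subseteq N$, let

$$\mathcal P^S(G)=G_{TS}(G_{SS}+\gamma I)^{-1}Y_S,\qquad U(S)=-|T|^{-1}\|Y_T-\mathcal P^S(G)\|^2,$$

with $\mathcal P^\varnothing=0$. The Shapley vector $\mathcal S(G)$ has entries

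$$\mathcal S_i(G)=\frac1n\sum_{k=0}^{n-1}\mathbb E\,[U(S_k\cup\{i\})-U(S_k)],$$

where $S_k$ is a uniform $k$-subset of $N\setminus\{i\}$. The *relative error* of an approximation $L$ of $K$ is $\|\mathcal S(L)-\mathcal S(K)\|_1/\|\mathcal S(K)\|_1$.

**Eigen and Nyström approximations.** Let $U_r,\Lambda_r$ hold the top $r$ eigenpairs of $K_{NN}$, and let $M\subseteq N$ be a set of $m$ landmarks. The LRFShap features have Gram matrices

$$K^{\rm eig}=K_{\cdot N}U_r\Lambda_r^\dagger U_r^\top K_{N\cdot},\qquad K^{\rm nys}=K_{\cdot M}K_{MM}^\dagger K_{M\cdot}.$$

Both come from projecting the feature vectors of $K$, so both lie between $0$ and $K$.

**Smooth part and bulk.** Let $H=\Psi\Psi^\top$, where $\Psi$ has rows $\psi_j^\top$. Put $\Sigma=\Psi_N^\top\Psi_N/n$ and $\Sigma_T=\Psi_T^\top\Psi_T/|T|$. In Sections 3.1 and 3.2 we assume that, for fixed $A\ge1$ and $b\in(0,1]$,

$$
\begin{gathered}
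n/A\le|T|\le An,\qquad \|\psi_j\|\le A,\qquad \Sigma_T\preceq A(\Sigma+I/n),\\
\max_{i\in N}\ \psi_i^\top(\Sigma+I/t)^{-1}\psi_i\le At^{1-b}\qquad(1\le t\le n).
\end{gathered}\tag{1}
$$

The last condition says that the maximal degrees of freedom of Bach (2013) grow sublinearly. It holds with $b=1$ for bounded features with $\Sigma\succeq cI$. It also allows infinite rank. For i.i.d. inputs, uniformly bounded eigenfunctions and eigenvalues $O(j^{-a})$ with $a>1$, standard covariance concentration gives the conditions on $\Psi$ with $b=1-1/a$ and high probability.

We study the class

$$\mathcal K_\tau=\{G\succeq0:\ \|G-H\|\le\tau\}$$

for fixed $\tau$, and call $G-H$ the *bulk*. The bulk need not be random. This class is favorable to low-rank methods, since its spectral tail is $O(1)$ while its top eigenvalues can have order $n$.

## 3 Landmark Bias in Data Shapley

### 3.1 Diagonal analysis

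For positive weights $w\in\mathbb R^N$, let $W=\operatorname{diag}(w)$ and $\Sigma_w=\Psi_N^\top W\Psi_N/n$. For $t>0$, define

$$
\begin{aligned}
\beta_{w,t}&=(\Sigma_w+I/t)^{-1}\Psi_N^\top WY_N/n,\\
e_{w,t}&=Y_N-\Psi_N\beta_{w,t},\\
g_{w,t}&=\Psi_N(\Sigma_w+I/t)^{-1}\Psi_T^\top(Y_T-\Psi_T\beta_{w,t})/|T|.
\end{aligned}
$$

These are a weighted ridge fit on the smooth part, its residual, and its smoothed test residual. The associated path integral of influences is

$$\mathcal I(w)=\frac2n\int_1^n w\circ e_{w,t}\circ g_{w,t}\,\frac{dt}t .$$

**Proposition 3.1 (Diagonal law).** *Let $n\ge C$ and $G\in\mathcal K_\tau$. The weights $w_i(G)=(\gamma+G_{ii}-H_{ii})^{-1}$ lie in $[(\gamma+\tau)^{-1},2/\gamma]$, and*

$$\boxed{\ \|\mathcal S(G)-\mathcal I(w(G))\|_1\le C.\ }$$

Multiplying all weights by a constant only rescales $t$, and $dt/t$ is invariant under rescaling. This gives the following bound.

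**Corollary 3.1 (Uniform diagonal loss is harmless).** *For $n\ge C$ and $K,L\in\mathcal K_\tau$,*

$$\|\mathcal S(L)-\mathcal S(K)\|_1\le C+C\log n\cdot\max_{i,j\in N}\left|\frac{w_i(L)}{w_i(K)}-\frac{w_j(L)}{w_j(K)}\right|.$$

The Shapley vector always has $\ell_1$ norm $O(\log n)$ on this class. That order is attained when training labels are flipped at random, as in wrong-label detection.

**Lemma 3.1 (Noisy labels).** *Let $f=\Psi\beta^*$ satisfy $\|\beta^*\|\le A$, $|f_j|\le1$ and $\|f_T\|^2\ge|T|/A$. Fix $\nu\in(0,1/2]$ and $K\in\mathcal K_\tau$. Draw independent labels in $\{\pm1\}$ with means $f_j$ on $T$ and $(1-2\nu)f_j$ on $N$. Then $\|\mathcal S(K)\|_1\ge c\log n-O_{\mathbb P}(1)$.*

### 3.2 A lower bound and an exact limit

Nyström approximation leaves $K_{ii}$ unchanged for $i\in M$ and lowers it by at least $\lambda_{\min}(K_{NN})$ for $i\notin M$. The resulting distortion cannot cancel.

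**Proposition 3.2 (Instance-wise lower bound).** *Fix $s,\alpha_0>0$, and let $K\in\mathcal K_\tau$ satisfy $K_{NN}\succeq sI$. Include each $i\in N$ in $M$ independently with probability $\pi_i\in[\alpha_0,1-\alpha_0]$, where $\pi_i$ may depend on the kernel and on all labels. Then $\|K-K^{\rm nys}\|\le C$ with probability tending to one, and for every choice of labels*

$$\boxed{\ \|\mathcal S(K^{\rm nys})-\mathcal S(K)\|_1\ge c\,\|\mathcal S(K)\|_1-O_{\mathbb P}(1).\ }$$

Under Lemma 3.1 the error is therefore $\Theta(\log n)$. By Corollary 3.1, this is the largest order possible for a bounded kernel error.

To identify the constant, we use the *isotropic model*

$$K=H+\Xi\Xi^\top .$$

Here the rows $\xi_j$ of $\Xi$ are independent $\mathcal N(0,\sigma^2I_d/d)$ vectors, $\sigma>0$ is fixed, and $n/d\to\chi\in(0,1)$. For $\alpha,\theta\in(0,1)$, write

$$\bar\theta=1-\alpha+\alpha\theta,\qquad \mathcal E(\alpha,\theta)=\frac{2\alpha(1-\alpha)(1-\theta)}{\bar\theta}.$$

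**Proposition 3.3 (Exact landmark discount).** *In the isotropic model, make each sample a landmark independently with probability $\alpha\in(0,1)$. Set*

$$\theta=\frac{\gamma+\alpha\chi\sigma^2}{\gamma+\sigma^2},\qquad \mu_i=\begin{cases}\theta/\bar\theta,&i\in M,\\ 1/\bar\theta,&i\notin M.\end{cases}$$

*Then, for every choice of labels,*

$$
\begin{aligned}
\|\mathcal S(K^{\rm nys})-\mu\circ\mathcal S(K)\|_1&=o_{\mathbb P}(\log n),\\
\max_{2An^{1-b}\le r\le n}\|\mathcal S(K^{\rm eig})-\mathcal S(K)\|_1&=o_{\mathbb P}(\log n).
\end{aligned}
$$

*Suppose also that $\|\mathcal S(K)\|_1\ge c\log n$ with probability tending to one, as under Lemma 3.1. Then, in probability and uniformly over these ranks,*

$$\boxed{\ \frac{\|\mathcal S(K^{\rm nys})-\mathcal S(K)\|_1}{\|\mathcal S(K)\|_1}\to\mathcal E(\alpha,\theta),\qquad \frac{\|\mathcal S(K^{\rm eig})-\mathcal S(K)\|_1}{\|\mathcal S(K)\|_1}\to0.\ }$$

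### 3.3 One kernel on which every landmark set fails

In this subsection $K=\mathbf 1\mathbf 1^\top+I$, and there is a single test sample, with label $1$. We first adopt the theoretical setting of Shin et al.: the ridge of a coalition is $\rho|S|$, and the block $K_{TN}$ is kept exact.

**Proposition 3.4 (Rank one against rank $n$).** *In that setting, fix $\rho>0$ and let all labels equal $1$. The exact Shapley values share a common value in $(0,1/n)$, and rank-one eigen truncation preserves them. For every landmark set with $1/\rho\le m\le n-1$, the grand-coalition prediction changes by at most $2/(\rho^2m)$, but*

$$\boxed{\ \mathcal S_{i'}(K^{\rm nys})-\mathcal S_i(K^{\rm nys})\ge\frac{c_\rho}{n-1}\qquad(i\in M,\ i'\notin M),\ }$$

*where $c_\rho=\big(\tfrac{1+\rho}{2+\rho}\big)^2-\big(\tfrac\rho{1+\rho}\big)^2>0$. Hence all landmarks or all non-landmarks have relative error at least $c_\rho/2$.*

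We next take the game that LRFShap implements. The ridge is $\gamma$, both blocks are approximated, and the utility is accuracy. For labels in $\{\pm1\}$ this utility is $\mathbb 1\{\mathcal P^S>0\}$, with ties counted as errors.

**Proposition 3.5 (Accuracy utility).** *In this game, rank-one eigen truncation preserves the utility of every coalition under every labeling. Now let $\gamma$ be irrational, and let the training labels be i.i.d. with mean $\delta\in(0,1)$. Make each sample a landmark independently with probability $\alpha\in(0,1)$. As $n\to\infty$, the relative error of $K^{\rm nys}$ converges in probability to a number $\mathcal E_\delta$, and*

$$\boxed{\ \lim_{\delta\downarrow0}\mathcal E_\delta=\mathcal E\Big(\alpha,\frac\gamma{\gamma+1}\Big).\ }$$

This is the formula of Proposition 3.3 at $\sigma=1$ and $\chi=0$. All proofs are in Appendix B.

## 4 Consequences and Q&A

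**Q. Do more landmarks give better values?**

**A. In the isotropic model they give worse values, at least until a third of the samples are landmarks.**

With $a=\sigma^2/(\gamma+\sigma^2)$, the limit in Proposition 3.3 equals

$$\frac{2a\,\alpha(1-\alpha)(1-\alpha\chi)}{1-a\,\alpha(1-\alpha\chi)}.$$

On $(0,1/3]$ the numerator has logarithmic derivative at least $1/\alpha-2/(1-\alpha)\ge0$, and the denominator strictly decreases. So the error strictly increases, although adding landmarks can only reduce $K-K^{\rm nys}$. This interval contains the ranks from 1% to 30% used by Shin et al. For $\sigma^2=9\gamma$ and $\chi=0.1$, the limit rises from about $0.09$ at $\alpha=0.05$ to about $0.50$ at $\alpha=0.3$.

**Q. Does leverage-score sampling remove the bias?**

**A. No.**

Shin et al. use the scores $[K_{NN}(K_{NN}+\gamma nI)^{-1}]_{ii}$. These lie between $K_{ii}/(\|K_{NN}\|+\gamma n)$ and $K_{ii}/(\gamma n)$, so under Proposition 3.2 they all have order $1/n$. The proposition therefore covers independent leverage-score sampling of any sufficiently small fixed fraction of the data. Proposition 3.4 covers every selection rule on its instance.

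**Q. How large can the error be?**

**A. It can exceed the error of reporting zero for every sample.**

As $\gamma/\sigma^2$ and $\chi$ tend to zero, the limit tends to $2\alpha$. The landmarks then receive a vanishing share of the total absolute value.

## 5 Conclusion

To leading order, Data Shapley reads the diagonal of a kernel's bulk as sample weights and ignores their common scale. For an isotropic bulk, eigen truncation changes only that scale. Nyström approximation splits the samples into two weight classes. A bounded kernel error is thus compatible both with vanishing relative Shapley error and with error of the largest possible order.

**Limitations and future work.** Propositions 3.2 and 3.3 say nothing about relative error when $\|\mathcal S(K)\|_1$ stays bounded, which can happen when training and test labels follow the same law. Their leading term grows only like $\log n$, and we ran no experiments, so the agreement with the observations of Shin et al. is qualitative. We prove consistency of eigen truncation for the isotropic bulk, not for every bulk. The accuracy utility is treated on one kernel, and a general diagonal law for it remains open.

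## References

- R. Aumann and L. Shapley. *Values of Non-Atomic Games*. Princeton, 1974.
- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- M. Bauer, M. van der Wilk and C. Rasmussen. Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*, 2016.
- G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 1960.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
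- R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Liang and A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*, 2020.
- Z. Liu, K. Lee, Y. Zhang and W. Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480, 2026.
- X. Mao and J. Liu. SCALE: Size-conditioned approximation of Data Shapley via local expansions. arXiv:2612.14248, 2026.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- S. Shin, D. Rho and M. Kang. On the low rank theory of Data Shapley: A kernel perspective. arXiv:2611.36228, 2026.
- E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. *NeurIPS*, 2005.
- M. Tamine, B. Heymann, M. Vono and P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.
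- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- J. Wang, X. Lin, R. Qiao, C.-S. Foo and B. K. H. Low. Helpful or harmful data? Fine-tuning-free Shapley attribution for explaining language model predictions. *ICML*, 2024.
- S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 2013.

## Appendix A. Related work

**Low-rank Data Shapley.** The closest work is Shin et al. (2026). For the ridge $\rho|S|$ and an exact test block, they bound each Shapley error by $O(\|K_{NN}-L_{NN}\|\log n/n)$. Their Nyström example preserves the grand-coalition prediction exactly. Proposition 3.4 preserves it up to $O(1/m)$, but holds for every landmark set. Equicorrelation matrices were used for Nyström matrix-norm lower bounds by Wang and Zhang (2013).

**Path integrals and asymptotics.** Integrating influences along a path goes back to Owen (1972) and Aumann and Shapley (1974). Liu et al. (2026) prove such a limit for Data Shapley in fixed dimension, with a penalty corresponding to a ridge of order $n$. Mao and Liu (2026) use a path of fractional sample weights as an estimator. Tamine et al. (2026) obtain a $\log n/n$ leading term for smooth functionals of mean embeddings, and their relative dataset size plays a role like that of our $\mu_i$.

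Proposition 3.1 differs in its treatment of the bulk. A fractional weight $p$ leads to the matrix $\gamma I+pG_{NN}$, which scales the diagonal down. A coalition keeps its diagonal entries in full, and the matrix arising in our proof is $W^{-1}+pH_{NN}$.

**The diagonal of a kernel.** It is well known that a high-dimensional or spiky component acts as an implicit ridge (El Karoui, 2010; Liang & Rakhlin, 2020; Haas et al., 2023). The diagonal Nyström residual appears as input-dependent noise in sparse Gaussian processes (Snelson & Ghahramani, 2005; Bauer et al., 2016). We use both ideas. The random-walk argument in Appendix B.7 adapts the proof of the renewal theorem in Feller (1971).

## Appendix B. Theoretical analysis

### B.1 Tools

For $t\in[1,n]$, set

$$p=t/n,\qquad \eta=t^{-b/2}+\sqrt p,\qquad V=\Sigma+I/t,\qquad Z=\Psi V^{-1/2}.$$

Then $\eta\le2$ and $\int_1^n\eta\,dt/t\le C$. Let $z_j^\top$ be the rows of $Z$, and let $\bar z_i=(z_i,y_i)/\sqrt2$ for $i\in N$. By (1), $\|Z_N\|^2\le n$ and $\|Z_T\|^2\le A|T|$. Both families $(z_i)_{i\in N}$ and $(\bar z_i)_{i\in N}$ have squared norms at most $At^{1-b}$, and each has sum of outer products at most $nI$.

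We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le B$ and $\sum\mathbb EX_i^2\preceq\Theta$. Then, for $u\ge\|\Theta\|^{1/2}+B/3$,

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge u\Big)\le8\,\frac{\operatorname{tr}\Theta}{\|\Theta\|}\exp\Big(\frac{-u^2/2}{\|\Theta\|+Bu/3}\Big).$$

Suppose that $\|x_i\|^2\le\ell$ with $\ell\ge1$, and that $\sum x_ix_i^\top\preceq nI$. Let $\omega_i$ be independent and centered, with $|\omega_i|\le1$ and $\mathbb E\omega_i^2\le k/n$. Take $\Theta=(\ell/k)(n^{-1}\sum x_ix_i^\top+\Pi)$, where $\Pi$ is any rank-one projection. This gives

$$\mathbb P\Big(\Big\|\frac1k\sum\omega_ix_ix_i^\top\Big\|\ge u\Big)\le16\ell\exp\big(-ck\min\{u,u^2\}/\ell\big).\tag{2}$$

For small $c$, the bound is trivial below the threshold on $u$, so it holds for all $u>0$. We record two consequences.

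First, put $F_S=\Psi_S^\top\Psi_S+I$, and call $S$ *good at scale $t$* if $F_S\succeq tV/2$. Supersets of good sets are good. We have

$$t^{-1}V^{-1/2}F_SV^{-1/2}=I+t^{-1}\sum_{i\in N}(\mathbb 1_{i\in S}-p)z_iz_i^\top .$$

So if $S$ contains each index independently with probability $p$, then

$$\mathbb P(S\text{ is not good})\le Ce^{-ct^b}.\tag{3}$$

Second, integrate (2) with $k=n$ and $\ell=At^{1-b}$, and use $\ell\log(2\ell)\le Ct$. For independent, centered, bounded $\omega_i$ this yields

$$\int_1^n\mathbb E\Big\|\frac1n\sum_i\omega_i\bar z_i\bar z_i^\top\Big\|\frac{dt}t\le C\int_1^n\sqrt{t/n}\,\frac{dt}t\le C.\tag{4}$$

**Lemma B.1 (The path integral).** *Let the entries of $w,w'$ and the scalar $a$ lie in a fixed compact subinterval of $(0,\infty)$, and let $t\in[1,n]$.*

1. *We have $\Psi\beta_{w,t}=Z\tilde\beta$ and $g_{w,t}=Z_N\tilde v$ with $\|\tilde\beta\|,\|\tilde v\|\le C$. In particular, $e_{w,t}$, $g_{w,t}$ and $Y_T-\Psi_T\beta_{w,t}$ have norm at most $C\sqrt n$.*
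2. *We have $\|e_{w,t}\circ g_{w,t}-e_{w',t}\circ g_{w',t}\|_1\le C\|\sum_i(w_i-w_i')\bar z_i\bar z_i^\top\|$.*
3. *We have $\|\mathcal I(w')-\mathcal I(w)\|_1\le C+C\|w'-aw\|_\infty\log n$.*

*Proof.* The matrix

$$B_w=V^{-1/2}(\Sigma_w+I/t)V^{-1/2}=I+Z_N^\top(W-I)Z_N/n$$

lies between $cI$ and $CI$. Part 1 follows from

$$\tilde\beta=B_w^{-1}Z_N^\top WY_N/n,\qquad \tilde v=B_w^{-1}Z_T^\top(Y_T-Z_T\tilde\beta)/|T|.\tag{5}$$

By the resolvent identity, both vectors are Lipschitz functions of $n^{-1}\sum w_i\bar z_i\bar z_i^\top$. Cauchy–Schwarz then gives part 2.

Parts 1 and 2 give $\|\mathcal I(w')-\mathcal I(aw)\|_1\le C\|w'-aw\|_\infty\log n$. Moreover, $e_{aw,t}=e_{w,at}$ and $a\,g_{aw,t}=g_{w,at}$. So $\mathcal I(aw)$ and $\mathcal I(w)$ integrate the same function over $[a,an]$ and $[1,n]$, respectively. Part 1, applied to $aw$ and to $w$, bounds this function in $\ell_1$ on both intervals. Their symmetric difference has $dt/t$-measure at most $2|\log a|$, which proves part 3. ∎

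**Lemma B.2 (Both approximations have bounded kernel error).** *Let $K\in\mathcal K_\tau$. If $r\ge2An^{1-b}$, then $\lambda_{r+1}(K_{NN})\le1+\tau$ and $\|K-K^{\rm eig}\|\le C$. If $M$ is good at scale $\alpha_0n$, then $\|K-K^{\rm nys}\|\le C$.*

*Proof.* By (1), $\operatorname{tr}H_{NN}(H_{NN}+I)^{-1}\le An^{1-b}$. So at most $2An^{1-b}$ eigenvalues of $H_{NN}$ exceed $1$, and Weyl's inequality bounds $\lambda_{r+1}(K_{NN})$. We take $\lambda_{n+1}=0$.

Let $E$ be $K$ minus the approximation, and set $M=N$ in the eigen case. In both cases $0\preceq E\preceq K$, $\|E_{MM}\|\le1+\tau$ and $\Psi^\top\Psi\preceq CF_M$.

Given a unit vector $u$, put $x=\Psi^\top u$ and $v=\Psi_MF_M^{-1}x$, extended by zero outside $M$. Then $\Psi^\top(u-v)=F_M^{-1}x$ and

$$\|v\|^2+\|F_M^{-1}x\|^2=x^\top F_M^{-1}x\le C.$$

Hence

$$u^\top Eu\le2v^\top Ev+2(u-v)^\top K(u-v)\le2(1+\tau)\|v\|^2+2\|F_M^{-1}x\|^2+2\tau\|u-v\|^2\le C.\qquad∎$$

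### B.2 Proof of Proposition 3.1 and Corollary 3.1

Write $R=G-H$ and $\gamma I+R_{NN}=D+O$, where $D$ is diagonal and $O$ has zero diagonal. Then $\|O\|\le2\tau$. For a coalition $S$, let

$$Q=(G_{SS}+\gamma I)^{-1}=(H_{SS}+D_{SS}+O_{SS})^{-1},$$

so that $\|Q\|\le1/\gamma$.

**Lemma B.3 (Approximate solutions).** *Let $S$ be good at scale $t$. Then $\|QG_{ST}\|\le C\sqrt{n/t}$. For $u\in\mathbb R^S$ and a vector $\beta$ in feature space, put*

$$Y'=D_{SS}u+\Psi_S\beta,\qquad\zeta=\Psi_S^\top u-\beta,\qquad\varepsilon=\|O_{SS}u\|+t^{-1/2}\|V^{-1/2}\zeta\|+\sqrt p\,\|u\|.$$

*Then $\|QY'-u\|\le C\varepsilon$ and $\|G_{TS}QY'-\Psi_T\beta\|\le C\varepsilon\sqrt{n/t}$.*

*Proof.* Write $F=F_S$. Goodness and (1) give

$$\|\Psi_TF^{-1/2}\|\le C\sqrt{n/t},\qquad\|F^{-1/2}\zeta\|\le\sqrt2\,\varepsilon .$$

The matrix $Q(H_{SS}+I)=I+Q((1-\gamma)I-R_{SS})$ is bounded, and $\|\Psi_SF^{-1/2}\|\le1$. Therefore

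$$\|Q\Psi_SF^{1/2}\|=\|Q(H_{SS}+I)\Psi_SF^{-1/2}\|\le C.$$

Since $G_{ST}=\Psi_S\Psi_T^\top+R_{ST}$, the bound on $QG_{ST}$ follows.

Next, $(G_{SS}+\gamma I)u=Y'+O_{SS}u+\Psi_S\zeta$. So the vector

$$h:=QY'-u=-QO_{SS}u-Q\Psi_S\zeta$$

has norm at most $C\varepsilon$.

Finally, let $x=\Psi_S^\top QY'-\beta=\Psi_S^\top h+\zeta$. Then

$$\Psi_Sx=-(D_{SS}+O_{SS})h-O_{SS}u,\qquad Fx=\Psi_S^\top(\Psi_Sx+h)+\zeta .$$

Thus $\|F^{1/2}x\|\le\|\Psi_Sx+h\|+\|F^{-1/2}\zeta\|\le C\varepsilon$. The last claim follows from

$$G_{TS}QY'-\Psi_T\beta=\Psi_Tx+R_{TS}(u+h)$$

and $\|u\|\le\varepsilon\sqrt{n/t}$. ∎

Now let $S$ contain each index independently with probability $p=t/n$. Define $\Delta_i(S)=U(S)-U(S\setminus\{i\})$, which is zero for $i\notin S$. Owen's (1972) formula reads

$$\mathcal S(G)=\int_0^n\mathbb E\,\Delta(S)\,\frac{dt}t .$$

Since $\|G_{TS}\|\le C\sqrt{n|S|}$, we have $\|\Delta(S)\|_1\le C|S|^3$. The range $t\le1$ therefore contributes $O(1)$. It suffices to prove that, for $t\in[1,n]$,

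$$\Big\|\mathbb E\,\Delta(S)-\frac2n\,w\circ e\circ g\Big\|_1\le C\eta,\tag{6}$$

where $w=w(G)$ and the subscripts $w,t$ are dropped. For a random vector $X$, write

$$\|X\|_{\rm g}=\big(\mathbb E\|X\|^2\,\mathbb 1\{S\text{ good}\}\big)^{1/2}.$$

**Step 1: single columns.** For $i\in S$, apply Lemma B.3 with $u$ the $i$th basis vector and $\beta=0$. Put $\varepsilon_i=\eta+\|O_{Si}\|$. For good $S$ we get

$$|D_{ii}Q_{ii}-1|\le C\varepsilon_i,\qquad|D_{ii}|\,\|G_{TS}Q_{\cdot i}\|\le C\varepsilon_i\sqrt{n/t}.\tag{7}$$

Also $\varepsilon_i\le C$, and $\mathbb E[\varepsilon_i^2\mid i\in S]\le C\eta^2$.

Take $t=\sqrt n$ for a moment, and condition on $i\in S$. By (3), monotonicity of goodness and Markov's inequality, for large $n$ some good $S$ has $D_{ii}Q_{ii}\ge1/2$. As $0<Q_{ii}\le1/\gamma$, this shows $D_{ii}\ge\gamma/2$. Clearly $D_{ii}\le\gamma+\tau$. So $W=D^{-1}$ has the stated range.

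**Step 2: coefficients and predictions.** Let $u\in\mathbb R^N$ be deterministic with $\|u\|\le C\sqrt n$. Independence gives

$$
\begin{aligned}
\mathbb E\|O_{SS}u_S\|^2&\le p^3\|Ou\|^2+p^2\textstyle\sum_{i,j}O_{ij}^2u_j^2\le Ctp,\\
\mathbb E\|V^{-1/2}(\Psi_S^\top u_S-p\Psi_N^\top u)\|^2&\le p\textstyle\sum_iu_i^2\|z_i\|^2\le Ct^{2-b},\\
\mathbb E\|u_S\|^2&\le Ct .
\end{aligned}
$$

So for the pair $(u_S,\,p\Psi_N^\top u)$, Lemma B.3 has $\mathbb E\varepsilon^2\le Ct\eta^2$ and $Y'=((D+pH_{NN})u)_S$.

Let $\bar e=Y_T-\Psi_T\beta$. The equations defining $\beta$ and $g$ give

$$\beta=p\Psi_N^\top We,\qquad(D+pH_{NN})We=Y_N,\qquad(D+pH_{NN})Wg=tH_{NT}\bar e/|T|.$$

Taking $u=We$ and then $u=Wg$, we obtain

$$
\begin{gathered}
\|QY_S-(We)_S\|_{\rm g}\le C\eta\sqrt t,\qquad\|\mathcal P^S-\Psi_T\beta\|_{\rm g}\le C\eta\sqrt n,\\
\big\|QH_{ST}\bar e/|T|-(Wg)_S/t\big\|_{\rm g}\le C\eta/\sqrt t .
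\end{gathered}\tag{8}
$$

Put $q=QG_{ST}(Y_T-\mathcal P^S)/|T|$. Then

$$q-QH_{ST}\bar e/|T|=QG_{ST}(\Psi_T\beta-\mathcal P^S)/|T|+QR_{ST}\bar e/|T|.$$

The last term has norm at most $C/\sqrt n\le C\eta/\sqrt t$. With (8) and the bound on $QG_{ST}$, this gives

$$\|q-(Wg)_S/t\|_{\rm g}\le C\eta/\sqrt t.\tag{9}$$

**Step 3: marginal contributions.** For $i\in S$, let $\hat e_i=(QY_S)_i/Q_{ii}$ be the leave-one-out residual. The vector $QY_S-\hat e_iQ_{\cdot i}$ vanishes at $i$ and solves the ridge system of $S\setminus\{i\}$. Hence

$$\Delta_i(S)=2\hat e_iq_i+\hat e_i^2\,\|G_{TS}Q_{\cdot i}\|^2/|T|.\tag{10}$$

We have $Q_{ii}\ge(G_{ii}+\gamma)^{-1}\ge c$. So for good $S$, (7) gives

$$|\hat e_i-e_i|\le C|(QY_S)_i-w_ie_i|+C|e_i|\varepsilon_i .$$

Step 1 gives $\mathbb E\sum_{i\in S}e_i^2\varepsilon_i^2\le Ct\eta^2$. Together with (8), this shows $\|\hat e-e_S\|_{\rm g}\le C\eta\sqrt t$.

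For good $S$, by (7), the quadratic terms in (10) sum to at most

$$\frac Ct\Big(\|\hat e-e_S\|^2+\sum_{i\in S}e_i^2\varepsilon_i^2\Big).$$

They therefore contribute at most $C\eta^2$ in expectation. For the linear terms, use Cauchy–Schwarz, (9) and $\|e_S\|_{\rm g}+\|g_S\|_{\rm g}\le C\sqrt t$. We obtain

$$\mathbb E\Big[\mathbb 1\{S\text{ good}\}\sum_{i\in S}\big|\Delta_i(S)-2w_ie_ig_i/t\big|\Big]\le C\eta .$$

It remains to bound the contribution of bad sets. By (3), Cauchy–Schwarz and $\mathbb E|S|^6\le Ct^6$, the terms $\Delta_i(S)$ contribute at most $Ct^3e^{-ct^b}$. Monotonicity gives $\mathbb P(i\in S,\ S\text{ bad})\le p\,\mathbb P(S\text{ bad})$, so the comparison terms contribute at most $Ce^{-ct^b}$. Both quantities are $O(\eta)$.

Since $\mathbb P(i\in S)/t=1/n$, this proves (6) and the proposition. Corollary 3.1 follows from Lemma B.1(3) with $a=w_j(L)/w_j(K)$ for any fixed $j\in N$. ∎

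### B.3 Proof of Lemma 3.1

Let $w=w(K)$ and $\zeta=Y_N-\mathbb EY_N$. Since $\operatorname{Var}\zeta_i\ge4\nu(1-\nu)$, the variables $v_i=\zeta_if_i/\operatorname{Var}\zeta_i$ are bounded. Fix $t$, and define the deterministic vectors

$$\beta^\circ=(\Sigma_w+I/t)^{-1}\Sigma_w\beta^*,\qquad g^\circ=2\nu\,\Psi_N(\Sigma_w+I/t)^{-1}\Sigma_T\beta^*.$$

Then $\mathbb E\beta=(1-2\nu)\beta^\circ$, $\|V^{1/2}(\beta^\circ-\beta^*)\|\le Ct^{-1/2}$ and $\|g^\circ\|\le C\sqrt n$.

Because $\|z_j\|^2\le A^2t$ for all $j$, the vectors $Z_N^\top W\zeta/n$ and $Z_T^\top(Y_T-f_T)/|T|$ have mean square at most $Cp$. Formula (5) now gives

$$\mathbb E\|e-\zeta\|^2+\mathbb E\|g-g^\circ\|^2\le Cn\eta^2.$$

So $n^{-1}\sum v_iw_ie_ig_i$ differs from $n^{-1}\sum v_i\zeta_iw_ig_i^\circ$ by $O(\eta)$ in $L^1$. The latter sum has variance $O(1/n)$ and mean

$$n^{-1}f_N^\top Wg^\circ=2\nu\,\beta^{\circ\top}\Sigma_T\beta^*=2\nu\|f_T\|^2/|T|+O(t^{-1/2}).$$

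Integrating over $t$ gives

$$\sum_iv_i\mathcal I_i(w)=4\nu\,\frac{\|f_T\|^2}{|T|}\log n+O_{\mathbb P}(1).$$

Boundedness of $v$ and Proposition 3.1 finish the proof. ∎

### B.4 Proof of Proposition 3.2

The set $M$ can be coupled to contain an independent sample of rate $\alpha_0$. By (3) and Lemma B.2, $\|K-K^{\rm nys}\|\le C$ with probability tending to one. On this event Proposition 3.1 applies to both kernels.

Put $w=w(K)$ and $w'=w(K^{\rm nys})$. For $i\in M$ we have $w_i'=w_i$. For $i\notin M$, the difference $K_{ii}-K^{\rm nys}_{ii}$ is a Schur complement of a principal submatrix of $K_{NN}$, so it is at least $s$. Hence

$$w_i'-w_i=w_iw_i'(K_{ii}-K_{ii}^{\rm nys})\ge c\qquad(i\notin M).$$

Write $\mathcal I(w)=w\circ h$ and $\mathcal I(w')=w'\circ h'$, and let $\mathcal D=\|\mathcal I(w')-\mathcal I(w)\|_1$. The two facts about the weights give

$$\sum_{i\in M}|h_i'-h_i|\le C\mathcal D,\qquad\sum_{i\notin M}|h_i|\le C\mathcal D+C\|h'-h\|_1.\tag{11}$$

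Since $h'$ depends on $M$, we need a uniform sampling bound. Let $\mathcal F$ be the set of vectors with entries

$$f_i=\frac1n\int_1^n\bar z_i^\top\Theta_t\bar z_i\,\frac{dt}t,$$

where $t\mapsto\Theta_t$ is measurable and each $\Theta_t$ has nuclear norm at most $C_0$. This set does not depend on $M$. By Lemma B.1(1), $e_ig_i$ is a product of two linear forms in $\bar z_i$ with bounded coefficient vectors. So $\mathcal F$ contains $h$ and $h'-h$ for a suitable constant $C_0$. Define

$$\Omega=\sup_{f\in\mathcal F}\Big|\sum_i(\mathbb 1_{i\in M}-\pi_i)|f_i|\Big|.$$

Let $\omega_i$ be independent uniform signs. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) states that

$$\mathbb E\sup_f\Big|\sum\omega_i\varphi_i(f_i)\Big|\le2\,\mathbb E\sup_f\Big|\sum\omega_if_i\Big|$$

for 1-Lipschitz functions with $\varphi_i(0)=0$. Symmetrize, apply this with $\varphi_i(x)=\mathbb 1_{i\in M}|x|$, and use (4):

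$$\mathbb E\,\Omega\le4C_0\int_1^n\mathbb E\Big\|\frac1n\sum_i\omega_i\bar z_i\bar z_i^\top\Big\|\frac{dt}t\le C.\tag{12}$$

The first part of (11) gives $\alpha_0\|h'-h\|_1\le C\mathcal D+\Omega$. The second part then gives

$$\alpha_0\|h\|_1\le\sum_{i\notin M}|h_i|+\Omega\le C(\mathcal D+\Omega).$$

Thus $\mathcal D\ge c\|\mathcal I(w)\|_1-\Omega$. Proposition 3.1 and (12) complete the proof. ∎

### B.5 Proof of Proposition 3.3

Except with probability $2e^{-u^2/2}$, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt d$ (Davidson & Szarek, 2001). So there are constants $s,\tau>0$ such that, with probability tending to one, $\|\Xi\Xi^\top\|\le\tau$ and $\Xi_N\Xi_N^\top\succeq sI$. Also $\|\xi_i\|^2\to\sigma^2$ uniformly over $i\in N$. Proposition 3.1 and Lemma B.1(3) give

$$\|\mathcal S(K)-\mathcal I(\mathbf 1)\|_1=o_{\mathbb P}(\log n).\tag{13}$$

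By (3) and Lemma B.2, both approximations lie in $\mathcal K_C$ with probability tending to one. It remains to compute their diagonals.

**Nyström approximation.** Condition on $M$ and $\Xi_M$. We may assume that $M$ is good at scale $\alpha n$, that $m/n\to\alpha$, and that $sI\preceq\Xi_M\Xi_M^\top\preceq\tau I$. Then $\psi_i^\top F_M^{-1}\psi_i\le Cn^{-b}$ for all $i\in N$.

Let $\Pi$ project onto the span of the vectors $(\psi_j,\xi_j)$ with $j\in M$. For $i\notin M$,

$$K_{ii}-K_{ii}^{\rm nys}=\|(I-\Pi)(\psi_i,\xi_i)\|^2.$$

Approximating $(\psi_i,0)$ with the coefficients $\Psi_MF_M^{-1}\psi_i$ shows that

$$\|(I-\Pi)(\psi_i,0)\|^2\le(1+\tau)\,\psi_i^\top F_M^{-1}\psi_i\le Cn^{-b}.$$

For the other component,

$$\|(I-\Pi)(0,\xi_i)\|^2=\xi_i^\top(I-\Xi_M^\top K_{MM}^{-1}\Xi_M)\xi_i .$$

The matrix here lies between $0$ and $I$ and is independent of $\xi_i$. Its trace is $d-m+\operatorname{tr}(K_{MM}^{-1}H_{MM})$. Since $K_{MM}\succeq H_{MM}+sI$,

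$$\operatorname{tr}(K_{MM}^{-1}H_{MM})\le C\sum_{j\in M}\psi_j^\top F_M^{-1}\psi_j\le Cn^{1-b}.$$

Gaussian concentration and a union bound now give $K_{ii}-K^{\rm nys}_{ii}\to\sigma^2(1-\alpha\chi)$, uniformly over $i\notin M$.

Thus $w_i(K^{\rm nys})$ tends uniformly to $(\gamma+\sigma^2)^{-1}$ on $M$ and to $(\gamma+\alpha\chi\sigma^2)^{-1}$ off $M$. This limit is a constant multiple of $\mu$, so

$$\|\mathcal S(K^{\rm nys})-\mathcal I(\mu)\|_1=o_{\mathbb P}(\log n).$$

The $\mu_i$ are independent and bounded, with mean one. Lemma B.1(2) and (4) give $\mathbb E\|\mathcal I(\mu)-\mu\circ\mathcal I(\mathbf 1)\|_1\le C$. With (13), this proves the Nyström expansion.

Finally, $|\mu_i-1|$ is an affine function of $\mathbb 1_{i\in M}$, and $\mathcal I(\mathbf 1)\in\mathcal F$. So (12) gives

$$\sum_i|\mu_i-1|\,|\mathcal I_i(\mathbf 1)|=\mathbb E|\mu_1-1|\cdot\|\mathcal I(\mathbf 1)\|_1+O_{\mathbb P}(1).$$

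A direct computation gives $\mathbb E|\mu_1-1|=\mathcal E(\alpha,\theta)$.

**Eigen truncation.** In this paragraph all matrices are restricted to $N$. Let $R=\Xi_N\Xi_N^\top$, and let $\mathsf m_i$ be the spectral measure of $K$ at the basis vector $\mathbf 1_i$. The empirical spectral measure of $R$ converges to a scaled Marchenko–Pastur law $\mathsf m$, which has no atoms because $\chi\in(0,1)$.

Fix $x>0$, and put $v=(R+xI)^{-1}\mathbf 1_i$ and $B=H(H+I)^{-1}$. The matrix $(K+xI)^{-1}(H+I)$ is bounded, so the resolvent identity gives

$$\big|[(K+xI)^{-1}]_{ii}-v_i\big|\le C_x\|Bv\|.$$

By (1), $\|B\mathbf 1_i\|^2\le B_{ii}\le An^{-b}$. We also have $\|v\|\le1/x$. The law of $R$ is orthogonally invariant, so the component of $v$ orthogonal to $\mathbf 1_i$ has a uniform direction $\omega$ in that hyperplane. It satisfies $\mathbb E\|B\omega\|^2\le2An^{-b}$. Concentration on the sphere and a union bound give $\|Bv\|\to0$ uniformly in $i$.

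The same invariance and concentration give $v_i-n^{-1}\operatorname{tr}(R+xI)^{-1}\to0$ uniformly in $i$. Hence, in probability,

$$\max_i\Big|\int\frac{\mathsf m_i(du)-\mathsf m(du)}{u+x}\Big|\to0 .$$

Every subsequence has a further subsequence along which this holds almost surely for all rational $x>0$. Along it, $\mathsf m_{i_n}\to\mathsf m$ weakly for any choice of indices $i_n$. Since $\mathsf m$ has no atoms, the distribution functions converge uniformly. Therefore

$$\max_i\sup_u|\mathsf m_i([0,u])-\mathsf m([0,u])|\to0\quad\text{in probability}.$$

The difference $K_{ii}-K^{\rm eig}_{ii}$ lies between the integrals of $u\,\mathsf m_i(du)$ over $[0,\lambda_{r+1})$ and over $[0,\lambda_{r+1}]$. As $\lambda_{r+1}\le1+\tau$,

$$K_{ii}-K_{ii}^{\rm eig}=\int_0^{\lambda_{r+1}}u\,\mathsf m(du)+o_{\mathbb P}(1),$$

uniformly in $i$ and $r$. The main term does not depend on $i$, so Corollary 3.1 gives the claim. ∎

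### B.6 Proof of Proposition 3.4

The rank-one truncation of $K_{NN}$ is $(1+1/n)\mathbf 1\mathbf 1^\top$. Both games are symmetric in all players, and both have grand-coalition prediction $n/(n+1+\rho n)$. By efficiency, their Shapley values coincide and lie in $(0,1/n)$.

Put $\epsilon=1/(m+1)<\rho$. Nyström approximation keeps the rows and columns indexed by $M$ and replaces every other entry by $1-\epsilon$. Hence $\|K_{NN}-K^{\rm nys}_{NN}\|=(n+1)/(m+1)$. The resolvent identity bounds the prediction error by

$$\frac n{(\rho n)^2}\cdot\frac{n+1}{m+1}\le\frac2{\rho^2m}.$$

Consider a nonempty coalition with $j$ landmarks and $l$ other samples. Its ridge is $\lambda=\rho(j+l)>\epsilon l$. Let $u$ and $v$ be the regression coefficients of the two kinds of sample, and let $x=1-ju-lv$ be the test residual. The ridge equations read $(1+\lambda)u=x$ and $(\lambda-\epsilon l)v=x$. So the utility is $-x^2$, where

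$$x=\Big(1+\frac j{1+\lambda}+\frac l{\lambda-\epsilon l}\Big)^{-1}.$$

Exchanging a landmark for a non-landmark keeps $\lambda$ fixed. It raises the bracket by at least $1/\lambda-1/(1+\lambda)$, so it raises the utility. For singletons, $x$ falls from $(1+\rho)/(2+\rho)$ to at most $\rho/(1+\rho)$, a utility gain of at least $c_\rho$.

Now use the difference formula (Jia et al., 2019)

$$\mathcal S_{i'}-\mathcal S_i=\frac1{n-1}\sum_{k=0}^{n-2}\mathbb E\,[U(S_k\cup\{i'\})-U(S_k\cup\{i\})],$$

where $S_k$ is a uniform $k$-subset of $N\setminus\{i,i'\}$. Every term is nonnegative, and the term $k=0$ is at least $c_\rho$. ∎

### B.7 Proof of Proposition 3.5

**Reduction to a vote.** For both $K$ and its rank-one truncation, the prediction of a nonempty coalition is a positive multiple of $\sum_{i\in S}y_i$. This proves the first claim.

The test row of $K^{\rm nys}$ equals $1$ on $M$ and $1-\epsilon$ off $M$, with $\epsilon=1/(m+1)$. Suppose that $S$ has $j$ landmarks and $l$ other samples. Its prediction is $ua_S+vb_S$, where $a_S=\sum_{S\cap M}y_i$, $b_S=\sum_{S\setminus M}y_i$, and

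$$(j+1+\gamma)u+lv=1,\qquad ju+((1-\epsilon)l+\gamma)v=1-\epsilon .$$

By Cramer's rule, $u,v>0$ and

$$\frac uv=\frac{(1+1/m)\gamma}{1+\gamma-j/m}.$$

For coalitions of fixed size, this ratio tends to $\theta=\gamma/(1+\gamma)$. Since $\theta$ is irrational, $\theta a_S+b_S$ vanishes only when $a_S=b_S=0$. So for fixed size and large $n$, the prediction has the sign of $\theta a_S+b_S$.

**The limit in $n$.** Give sample $i$ the vote $x_i=\theta y_i$ if $i\in M$, and $x_i=y_i$ otherwise. The empirical law of the votes converges to a law $\pi_\delta$ on $\{\pm\theta,\pm1\}$ with mean $\delta\bar\theta$. Let $X_k$ be the random walk from $0$ with step law $\pi_\delta$, and let $\Gamma=\sum_{k\ge0}\operatorname{Law}(X_k)$.

A marginal contribution to $S$ is zero when $a_S,b_S\ge2$. By Hoeffding's inequality for sampling without replacement, this condition fails at size $k$ with probability at most $C_\delta e^{-c_\delta k}$. Dominated convergence gives

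$$n\,\mathcal S_i(K^{\rm nys})\to\begin{cases}\Gamma((-x_i,0]),&x_i>0,\\-\Gamma((0,-x_i]),&x_i<0.\end{cases}$$

Samples with equal votes have equal values, so this convergence is uniform in $i$.

The same argument applies to the exact game, with a simple random walk of drift $\delta$. That walk visits each nonnegative integer $1/\delta$ times on average, so $n\,\mathcal S_i(K)\to y_i/\delta$. Hence $\mathcal E_\delta$ exists.

**The limit in $\delta$.** It suffices to show that $\delta\Gamma$ converges vaguely to $\mathrm{Leb}/\bar\theta$. The ratio of the two limiting values then tends to $|x_i|/\bar\theta=\mu_i$, and $\mathbb E|\mu_i-1|=\mathcal E(\alpha,\theta)$.

Let $\upsilon=\mathbb EX_1^2$, and let $\lambda>0$ solve $\mathbb Ee^{-\lambda X_1}=1$. A Taylor expansion gives $\lambda/\delta\to2\bar\theta/\upsilon$. Put

$$h(x)=\min\{1,e^{-\lambda x}\},\qquad k_\delta(x)=h(x)-\mathbb Eh(x+X_1).$$

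As $h$ is a minimum of two harmonic functions, $k_\delta\ge0$. It vanishes outside $[-1,1]$. Since $X_k\to\infty$, telescoping gives

$$\int k_\delta(x+y)\,\Gamma(dy)=h(x)\le1\qquad(x\in\mathbb R).\tag{14}$$

On $[-2,2]$ we have $h(x)=1-\lambda x_++O(\lambda^2)$. So $k_\delta/\lambda$ converges uniformly to

$$k_0(x)=\tfrac12\,\mathbb E(|X_1|-|x|)_+ .$$

This function is continuous, is positive at $0$, and has integral $\upsilon/2$. By (14), the $\delta\Gamma$-mass of unit intervals is therefore bounded, uniformly in their position and in small $\delta$.

Let $\Gamma_0$ be a vague subsequential limit of $\delta\Gamma$. The measure $\Gamma-\Gamma*\pi_\delta$ is a unit mass at $0$, so $\Gamma_0=\Gamma_0*\pi_0$.

The Choquet–Deny (1960) theorem states that a bounded continuous solution of $\varphi=\varphi*\pi_0$ is invariant under the closed group generated by the support of $\pi_0$. That group is $\mathbb R$, because $\theta$ is irrational. Apply the theorem to convolutions of $\Gamma_0$ with continuous compactly supported functions. It follows that $\Gamma_0=c_0\,\mathrm{Leb}$ for some $c_0$.

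Finally, (14) at $x=0$ gives

$$1=\frac{2\bar\theta}\upsilon\cdot c_0\cdot\frac\upsilon2 .$$

So $c_0=1/\bar\theta$ for every subsequential limit. ∎
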